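\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\semi}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
    \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\title{Kernel Density Estimation for Dynamical Systems:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorems of Hang, Steinwart, Feng and Suykens on kernel density
estimation from a geometrically $\cC$-mixing process: universal consistency under
$L_1$-norm, and convergence rates under $L_1$-norm and $L_\infty$-norm. Our proof has
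three steps. First, we bound one exponential moment of the estimator at one point,
directly from the definition of mixing. Second, we average this bound over a ball, and
obtain the $L_1$ results from Jensen's inequality and Scheff\'e's identity. Third, we
average it over a grid and obtain the $L_\infty$ result. No concentration inequality is
quoted. The $L_1$ rates need no covering argument, no continuity of the kernel, and no
estimate of the empirical tail. The logarithmic factors come out smaller than in the
original theorems.
\end{abstract}

\noindent\textbf{Keywords:} Kernel density estimation, dynamical system, $\cC$-mixing
process, universal consistency, convergence rates, Scheff\'e's identity

\section{Introduction}

A long orbit of a chaotic map fills the state space according to an invariant measure,
and recovering this measure is one of the basic inference problems for dynamical systems.
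When the measure has a Lebesgue density $f$, a natural tool is the kernel estimator
\begin{align}\label{kde}
f_{D,h}(x):=\frac{1}{nh^d}\sum_{i=1}^n K\biggl(\frac{\|x-X_i\|}{h}\biggr),
\qquad x\in\R^d .
\end{align}
For independent observations, it converges to $f$ in $L_1$ almost surely whenever
$h\to0$ and $nh^d\to\infty$ \citep{devroye83}. An orbit, however, is determined by its
first point, and the only substitute for independence is the decay of correlations of
regular observables.

Several studies address this difficulty. For one-dimensional maps, \citet{ccs05} and
\citet{cg12} control the $L_1$ error through concentration inequalities for Lipschitz
functions of the orbit. \citet{maume06} expresses the decay of correlations as
$\cC$-mixing and obtains pointwise bounds of Hoeffding type. \citet{hsfs16}, henceforth
HSFS, prove universal consistency for geometrically $\cC$-mixing processes in every
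dimension, together with convergence rates for H\"older densities. Their proof combines
the Bernstein-type inequality of \citet{hs17} with covering numbers for the translates of
the kernel and a separate treatment of the tails. Later, \citet{bz19} and \citet{ys22}
proved further Bernstein-type inequalities for such processes, and the latter paper
refined the $L_\infty$ rate.

Our purpose is to give a short and self-contained proof of all three main theorems of
HSFS (Sections 3.3--3.5 there). It rests on the fact that the kernel is a bounded
probability density. Since the kernel is bounded and nonnegative, its exponential can be
replaced by a chord, to which the definition of mixing applies directly. Since the $L_1$
error is an integral, a pointwise exponential moment controls it by Jensen's inequality.
Since the estimator has mass one, accuracy on a large ball forces accuracy outside it.

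All comparisons refer to the preprint of July 2016. The journal version also treats
pointwise H\"older controllable densities, which we do not discuss. Two statements of the
preprint differ from what its proofs establish, one by a misprinted exponent and one by
an omitted moment condition. We prove the versions that those proofs address, and show in
Section \ref{sec:comments} that both corrections are necessary.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the results and
compares the argument with earlier ones. The proofs are in Section \ref{sec:proofs}, and
Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Fix a norm $\|\cdot\|$ on $\R^d$. We write $B_r:=\{x:\|x\|\le r\}$,
$H_r:=\R^d\setminus B_r$, and $\lambda^d$ for the Lebesgue measure. By comparing volumes,
a ball of radius $r$ contains a $\delta$-net of at most $(1+2r/\delta)^d$ points. The
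constant in $\lesssim$ may depend on the kernel, the process and the fixed parameters of
a statement, but not on $n$, $h$, $r$, $\tau$ or $x$. We write $\asymp$ for two-sided
bounds. Throughout, $n\ge3$.

\subsection{Dynamical Systems and $\cC$-mixing Processes}

Let $(X_i)_{i\ge1}$ be a stationary process with values in $X\subset\R^d$, whose marginal
law $P$ has a Lebesgue density $f$. The guiding example is $X_i=T^i(X_0)$, where $T$
preserves $P$ and $X_0$ has law $P$. Let $\cC$ be a vector space of bounded measurable
functions on $X$ with a semi-norm $\semi{\cdot}$, and put
$\|g\|_\cC:=\|g\|_\infty+\semi{g}$.

\begin{definition}[$\cC$-mixing Process]
Let $\mathcal F_{i,q}:=\sigma(X_j:j\le i-q)$. The process is \textbf{geometrically
$\cC$-mixing} if there are $c_0,b,\gamma>0$ such that
\begin{align}\label{mixing}
\bigl|\E\bigl[Y\,(g(X_i)-\E_Pg)\bigr]\bigr|\le c_0e^{-bq^\gamma}\|g\|_\cC\,\E|Y|
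\end{align}
for all $i,q\ge1$, all $g\in\cC$ and all integrable $\mathcal F_{i,q}$-measurable $Y$.
The \textbf{time-reversed} notion uses $\mathcal F_{i,q}:=\sigma(X_j:j\ge i+q)$ instead.
\end{definition}

From now on, the process is assumed to have one of these two properties. We use it only
through the time that correlations need to drop to $1/n$.

\begin{definition}[Lag]
An integer $q\ge1$ is an \textbf{$n$-lag} of a bounded measurable function $g$ if the
left-hand side of \eqref{mixing} is at most $\E|Y|/n$ for all $i$ and all such $Y$.
\end{definition}

By \eqref{mixing}, for a fixed $A>0$ and a sufficiently large constant $C$,
\begin{align}\label{lag}
\|g\|_\cC\lesssim n^A\quad\Longrightarrow\quad
\bigl\lceil(C\log n)^{1/\gamma}\bigr\rceil\text{ is an $n$-lag of }g .
\end{align}
HSFS impose the following assumption in all three theorems. We need it only for
Proposition \ref{prop:general}.

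\begin{assumption}\label{ass:semi}
Constants belong to $\cC$ and have semi-norm zero. If $g\in\cC$, then $e^g\in\cC$ and
$\semi{e^g}\le\|e^g\|_\infty\semi{g}$.
\end{assumption}

\subsection{Kernel Density Estimation: Assumptions and Formulations}

A \textbf{smoothing kernel} is a nonincreasing function $K:[0,\infty)\to[0,\infty)$ with
$\int K(\|u\|)\dd u=1$. Each result specifies which of the following conditions of HSFS
it uses.

\begin{assumption}\label{ass:kernel}
For some $\beta\in[0,1]$ and some function $\varphi:(0,\infty)\to(0,\infty)$:
\begin{itemize}
\item[(i)] $K$ is $\beta$-H\"older continuous;
\item[(ii)] $\int K(\|u\|)\|u\|^\beta\dd u<\infty$;
\item[(iii)] $K(\|x-\cdot\|/h)\in\cC$ and $\semi{K(\|x-\cdot\|/h)}\le\varphi(h)$ for all
$x\in\R^d$ and $h>0$.
\end{itemize}
\end{assumption}

Let $D$ be the empirical measure of $X_1,\dots,X_n$. For $Q\in\{D,P\}$, set
\begin{align*}
g_{x,h}:=K(\|x-\cdot\|/h)/K(0),\qquad f_{Q,h}(x):=K(0)\,h^{-d}\,\E_Qg_{x,h}.
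\end{align*}
Then $0\le g_{x,h}\le1$, the function $f_{D,h}$ is the estimator \eqref{kde}, and
$f_{P,h}$ is its mean. Both are probability densities. An \textbf{$n$-lag of $(K,h)$} is
a common $n$-lag of all $g_{x,h}$, $x\in\R^d$. Under Condition (iii), \eqref{lag}
provides one of size $q\lesssim(\log n)^{1/\gamma}$ as soon as
\begin{align}\label{threshold}
\varphi(h)\le n^A
\end{align}
for a fixed $A$. This replaces the conditions $n\ge n_0$ and $n\ge n_0^*$ of HSFS. Each
of those includes $n^{d+1}\ge404c_0\bigl(3h^{-d}\varphi(h)/K(0)+1\bigr)$, and therefore
implies \eqref{threshold} for bounded $h$.

\section{Consistency and Convergence Analysis}\label{sec:main}

We split the error into the deterministic term $|f_{P,h}-f|$ and the stochastic term
\begin{align*}
\Delta:=|f_{D,h}-f_{P,h}| .
\end{align*}

\subsection{Bounding the Deterministic Error Term}

The following facts are classical. H\"older continuity of $f$ always refers to all of
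$\R^d$.

\begin{lemma}\label{lem:bias}
For every smoothing kernel, $\|f_{P,h}-f\|_1\to0$ as $h\to0$. If Condition (ii) holds and
$f$ is $\alpha$-H\"older continuous with $0<\alpha\le\beta$, then
$\|f_{P,h}-f\|_\infty\lesssim h^\alpha$.
\end{lemma}

\subsection{Bounding the Stochastic Error Term}

In this subsection, $K$ is any smoothing kernel, $h>0$, $q$ is an $n$-lag of $(K,h)$, and
\begin{align*}
N:=\frac{nh^d}{qK(0)} .
\end{align*}

\subsubsection{A Pointwise Exponential Moment}

All of our probability bounds come from one estimate.

\begin{proposition}\label{prop:moment}
Let $t\in(0,1]$ and $Z:=Nt\,(\Delta-tf_{P,h})$. Then $\E e^{Z(x)}\le e^3$ for all
$x\in\R^d$. Consequently, for each probability measure $\nu$ on $\R^d$ and each $\tau>0$,
with probability at least $1-e^{-\tau}$,
\begin{align}\label{master}
\int e^{Z}\dd\nu\le e^{\tau+3}.
\end{align}
\end{proposition}

\subsubsection{Oracle Inequalities under $L_1$-Norm and $L_\infty$-Norm}

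Taking $\nu$ uniform on a ball gives the first theorem below, and taking it uniform on a
grid gives the second.

\begin{theorem}\label{thm:oracle1}
Let $r,\tau>0$ and let $\bar f$ be a probability density. With probability at least
$1-e^{-\tau}$,
\begin{align*}
\|f_{D,h}-\bar f\|_1\le4\sqrt{\frac{\lambda^d(B_r)(\tau+3)}{N}}
+2\int_{B_r}|f_{P,h}-\bar f|\dd x+2\int_{H_r}\bar f\dd x .
\end{align*}
\end{theorem}

\begin{theorem}\label{thm:oracleinf}
Suppose that Condition (i) holds with $\beta>0$, that $f$ is bounded, and that
$P(H_{r_0})=0$. Let $\tau>0$ and $s:=(\tau+\log(n+r_0/h))/N$. With probability at least
$1-e^{-\tau}$,
\begin{align*}
\|f_{D,h}-f_{P,h}\|_\infty\lesssim\sqrt{\|f\|_\infty\,s}+s .
\end{align*}
\end{theorem}

\subsection{Results on Universal Consistency}

For the three main theorems, fix any $\theta\ge1+1/\gamma$ and put
\begin{align*}
\delta_n:=(\log n)^\theta/n .
\end{align*}
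The bandwidths and rates of HSFS correspond to $\theta=1+2/\gamma$.

\begin{theorem}\label{thm:consistency}
Let $K$ satisfy Condition (iii), and let $h_n\to0$ and $h_n^d/\delta_n\to\infty$. Suppose
that $h_n$ satisfies \eqref{threshold} for all large $n$, or that Assumption
\ref{ass:semi} holds. Then, whatever the density $f$, we have $\|f_{D,h_n}-f\|_1\to0$
almost surely.
\end{theorem}

The consistency proof of HSFS applies their oracle inequality with $h=h_n$. It thus
requires $n\ge n_0$, and falls under the first alternative. Their statement, however,
allows $\varphi$ to grow arbitrarily fast. The next proposition covers this remaining
case and is used nowhere else.

\begin{proposition}\label{prop:general}
Suppose that Assumption \ref{ass:semi} holds and that $K$ satisfies Condition (iii). Let
$L$ be a Lipschitz smoothing kernel vanishing on $[R,\infty)$. Then for all large $n$ and
all $h\in[1/n,1/R]$, the pair $(L,h)$ has an $n$-lag $q\lesssim(\log n)^{1/\gamma}$.
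\end{proposition}

\subsection{Convergence Rates under $L_1$-Norm}

\begin{theorem}\label{thm:rates1}
Let $K$ satisfy Conditions (ii) and (iii), and let $f$ be $\alpha$-H\"older continuous
with $0<\alpha\le\beta$. Consider the following cases, where $a,\eta>0$ and $r_0\ge1$.
\begin{itemize}
\item[(i)] If $P(H_r)\lesssim r^{-\eta d}$ for $r\ge1$, let
$\Lambda:=(1+\eta)(2\alpha+d)-\alpha$ and
\begin{align*}
h_n:=\delta_n^{(1+\eta)/\Lambda},\qquad\varepsilon_n:=\delta_n^{\alpha\eta/\Lambda}.
\end{align*}
\item[(ii)] If $P(H_r)\lesssim e^{-ar^\eta}$ for $r\ge1$, let
\begin{align*}
h_n:=\delta_n^{\frac1{2\alpha+d}}(\log n)^{-\frac d\eta\cdot\frac1{2\alpha+d}},\qquad
\varepsilon_n:=\delta_n^{\frac\alpha{2\alpha+d}}
(\log n)^{\frac d\eta\cdot\frac{\alpha+d}{2\alpha+d}}.
\end{align*}
\item[(iii)] If $P(H_{r_0})=0$, let $h_n:=\delta_n^{1/(2\alpha+d)}$ and
$\varepsilon_n:=\delta_n^{\alpha/(2\alpha+d)}$.
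\end{itemize}
Whenever $h_n$ satisfies \eqref{threshold}, we have
$\|f_{D,h_n}-f\|_1\lesssim\varepsilon_n$ with probability at least $1-1/n$.
\end{theorem}

\subsection{Convergence Rates under $L_\infty$-Norm}

\begin{theorem}\label{thm:ratesinf}
Let $K$ satisfy Assumption \ref{ass:kernel}. Let $f$ be bounded and $\alpha$-H\"older
continuous with $0<\alpha\le\beta$, and let $P(H_{r_0})=0$. Whenever
$h_n:=\delta_n^{1/(2\alpha+d)}$ satisfies \eqref{threshold}, we have
$\|f_{D,h_n}-f\|_\infty\lesssim\delta_n^{\alpha/(2\alpha+d)}$ with probability at least
$1-1/n$.
\end{theorem}

\subsection{Comments and Discussions}\label{sec:comments}

We first compare the proofs. For the $L_1$ results, HSFS quote the Bernstein-type
inequality of \citet{hs17}, bound the covering numbers of the kernel translates, and take
a union bound. They then carry the variance term from the net to the whole ball and
integrate it. Outside the ball they need a tail lemma, a cut-off function in $\cC$, and a
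second application of Bernstein's inequality. Here the quoted inequality is replaced by
Proposition \ref{prop:moment}, which is proved in full in one paragraph. The work inside
the ball is replaced by Jensen's inequality, and the work outside it by Scheff\'e's
identity. Inserting the sharper inequality of \citet{ys22} into the proof of HSFS would
improve the logarithm but remove none of these steps. We know of no other proof of the
$L_1$ theorems in this generality.

The oracle inequalities of HSFS are recovered as well. With
$q\lesssim(\log n)^{1/\gamma}$, Theorem \ref{thm:oracleinf} contains the one under
$L_\infty$-norm. For the one under $L_1$-norm, take $\bar f=f_{P,h}$ in Theorem
\ref{thm:oracle1} and note that, by Condition (ii),
\begin{align*}
\int_{H_r}f_{P,h}\dd x\le P(H_{r/2})+\int_{H_{r/(2h)}}K(\|u\|)\dd u
\lesssim P(H_{r/2})+(h/r)^\beta .
\end{align*}

The individual devices are known, and our contribution lies in combining them. The chord
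bound for the exponential and the splitting of a dependent sum into arithmetic
progressions go back to \citet{hoeffding63}; see also \citet{janson04}. For $\cC$-mixing
processes this splitting is used by \citet{hs17} and \citet{bz19}. The latter authors
already avoid Assumption \ref{ass:semi}, by a second-order expansion that requires linear
and quadratic functions to lie in $\cC$. The factor $(\log n)^{1/\gamma}$ in place of
$(\log n)^{2/\gamma}$ appears in their work and in \citet{ys22}, so we do not claim it as
new. Passing from pointwise to $L_1$ convergence by the argument of \citet{scheffe47} is
standard for independent data \citep{glick74,dw79}. Averaging an exponential moment over
a fixed measure before applying Markov's inequality is the usual first step of
PAC-Bayesian bounds \citep{catoni07}.

We close with the two corrections. In both examples the observations are independent and
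the semi-norm is zero, so that the mixing condition holds for every $\gamma$.

\emph{The exponent in case (ii).} HSFS print $d/\gamma$ in $h_n$ and $\varepsilon_n$,
while their proof has $d/\eta$, as we do. For $\gamma\le\eta$ the printed version follows
from Theorem \ref{thm:rates1}, since the tail bound then also holds with exponent
$\gamma$. For $\gamma>\eta$ it fails. Take $d=\alpha=1$ and $K(r)=(1-r)_+$. With the
printed bandwidth, it would give
$\|f_{P,h_n}-f\|_1\le\E\|f_{D,h_n}-f\|_1\lesssim h_n(\log n)^{1/\gamma}$. For $n$ in a
sufficiently sparse sequence, let $R_n$ be a multiple of $h_n$ nearest to
$(\log n)^{1/\eta}$, and set $f(x):=\operatorname{dist}(x,h_n\mathbb Z)$ on $[R_n,2R_n]$.
Put the remaining mass in a Lipschitz bump on $[0,1]$. The piece on $[R_n,2R_n]$ has mass
$\lesssim n^{-1/4}$, so $f$ is a Lipschitz density with the tail required in (ii). But
$f_{P,h_n}=h_n/4$ on $[R_n+h_n,2R_n-h_n]$, and hence
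$\|f_{P,h_n}-f\|_1\gtrsim h_n(\log n)^{1/\eta}$ along the sequence.

\emph{The moment condition in Theorem \ref{thm:ratesinf}.} HSFS do not list Condition
(ii) in their statement, but their proof uses it through the bias bound. It cannot be
omitted. Let $K(r)$ be proportional to $(1+r)^{-d-\alpha/2}$. For $h\le1$, the estimator
puts mass at least $\int_{H_{2r_0/h}}K(\|u\|)\dd u\gtrsim h^{\alpha/2}$ outside
$B_{r_0}$. This mass is missing inside $B_{r_0}$, so
$\|f_{D,h}-f\|_\infty\gtrsim h^{\alpha/2}$ almost surely, whereas the asserted rate is
$h_n^\alpha$.

\section{Proofs of Section \ref{sec:main}}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:bias}]
Since $f_{P,h}(x)=\int K(\|u\|)f(x-hu)\dd u$, we have
\begin{align*}
\|f_{P,h}-f\|_p\le\int K(\|u\|)\,\|f(\cdot-hu)-f\|_p\dd u,\qquad p\in\{1,\infty\}.
\end{align*}
For $p=1$, use the continuity of translations in $L_1$ and dominated convergence. For
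$p=\infty$, use
$\|f(\cdot-hu)-f\|_\infty\lesssim h^\alpha\|u\|^\alpha\le h^\alpha(1+\|u\|^\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moment}]
Let $g:=g_{x,h}$ and $u\in\{t,-t\}$. As $0\le g\le1$, convexity gives
$e^{ug}\le1+(e^u-1)g$. Moreover, $e^u-1\le u+u^2$ and $|e^u-1|\le2$. Since $q$ is an
$n$-lag of $g$, every bounded $\mathcal F_{i,q}$-measurable $Y\ge0$ satisfies
\begin{align*}
\E\bigl[Ye^{ug(X_i)}\bigr]\le\bigl(1+(e^u-1)\E_Pg+2/n\bigr)\E Y\le e^{\kappa}\,\E Y,
\qquad\kappa:=(u+u^2)\E_Pg+2/n .
\end{align*}
Split $\{1,\dots,n\}$ into its residue classes $I_1,\dots,I_q$ modulo $q$, some of which
may be empty. Use the last display to remove the factors of $\prod_{i\in I_j}e^{ug(X_i)}$
one at a time, starting from the largest index, or from the smallest in the time-reversed
case. This bounds the mean of the product by $e^{\kappa|I_j|}$. By H\"older's inequality,
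\begin{align*}
\E e^{uNf_{D,h}(x)}=\E\prod_{j=1}^q\Bigl(\prod_{i\in I_j}e^{ug(X_i)}\Bigr)^{1/q}
\le e^{\kappa n/q}\le e^{(u+u^2)Nf_{P,h}(x)+2}.
\end{align*}
Dividing by $e^{(u+u^2)Nf_{P,h}(x)}$ and adding the cases $u=\pm t$ gives
$\E e^{Z(x)}\le2e^2\le e^3$. Now \eqref{master} follows from Fubini's theorem and
Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle1}]
Put $V:=\lambda^d(B_r)$ and $t:=\sqrt{V(\tau+3)/N}$. We may assume $t\le1$, because two
densities are at $L_1$-distance at most $2$. Let $\nu$ be uniform on $B_r$. On the event
\eqref{master}, Jensen's inequality gives $\int Z\dd\nu\le\tau+3$, that is,
\begin{align*}
\int_{B_r}\Delta\dd x\le t\int_{B_r}f_{P,h}\dd x+\frac{V(\tau+3)}{Nt}\le2t .
\end{align*}
Since $\bar f$ and $f_{D,h}$ are nonnegative and have the same integral,
\begin{align*}
\|f_{D,h}-\bar f\|_1=2\int(\bar f-f_{D,h})_+\dd x
\le2\int_{B_r}\bigl(\Delta+|f_{P,h}-\bar f|\bigr)\dd x+2\int_{H_r}\bar f\dd x .
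\end{align*}
The two displays together give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracleinf}]
Let $\nu$ be uniform on an $hn^{-1/\beta}$-net $G$ of $B_{r_0+nh}$ with
$\log|G|\lesssim\log(n+r_0/h)$. On the event \eqref{master}, we have
$\max_GZ\le\tau+3+\log|G|$. Since $f_{P,h}\le\|f\|_\infty$, the choice
$t:=\min\{1,\sqrt{s/\|f\|_\infty}\}$ gives
\begin{align*}
\max_G\Delta\lesssim t\|f\|_\infty+s/t\lesssim\sqrt{\|f\|_\infty\,s}+s .
\end{align*}
Recall that $\Delta(x)=K(0)h^{-d}|\E_Dg_{x,h}-\E_Pg_{x,h}|$. If $x\in B_{r_0+nh}$, then
moving $x$ to a nearest point of $G$ changes $g_{x,h}$ uniformly by $\lesssim1/n$, by
Condition (i). If $x\notin B_{r_0+nh}$, then $g_{x,h}\le K(n)/K(0)\lesssim1/n$ on
$B_{r_0}$, because $K(n)\lambda^d(B_n)\le1$. Hence, almost surely,
$\|\Delta\|_\infty-\max_G\Delta\lesssim1/(nh^d)\lesssim s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
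Suppose first that $(K,h_n)$ has an $n$-lag $q\lesssim(\log n)^{1/\gamma}$ for all large
$n$, as it does under \eqref{threshold}. Apply Theorem \ref{thm:oracle1} with $\bar f=f$,
$\tau=2\log n$ and a fixed integer $r$. The first term tends to zero because
$(\tau+3)/N\lesssim\delta_n/h_n^d$, and the second by Lemma \ref{lem:bias}. By the
Borel--Cantelli lemma, $\limsup_n\|f_{D,h_n}-f\|_1\le2P(H_r)$ almost surely. Now let
$r\to\infty$.

Suppose instead that Assumption \ref{ass:semi} holds. Eventually $h_n\ge1/n$, so by
Proposition \ref{prop:general} the preceding argument applies to every compactly
supported Lipschitz smoothing kernel $L$. The estimators built from $K$ and $L$ are at
$L_1$-distance at most $\int|K-L|(\|u\|)\dd u$. This can be made arbitrarily small: take
$L(r)$ proportional to $\int_r^{r+\epsilon}K(v)\mathbf 1_{\{v\le1/\epsilon\}}\dd v$, let
$\epsilon\to0$, and use dominated convergence.
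\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates1}]
Take $\bar f=f$, $\tau=\log n$ and $q\lesssim(\log n)^{1/\gamma}$ in Theorem
\ref{thm:oracle1}. By Lemma \ref{lem:bias}, with probability at least $1-1/n$,
\begin{align*}
\|f_{D,h_n}-f\|_1\lesssim\sqrt{r^d\delta_n/h_n^d}+r^dh_n^\alpha+P(H_r).
\end{align*}
In the three cases, choose $r=\delta_n^{-\alpha/(d\Lambda)}$,
$r=(a^{-1}\log n)^{1/\eta}$ and $r=r_0$, respectively. Each time
$h_n^{2\alpha+d}\asymp\delta_n/r^d$, so the first two terms are both of order
$r^dh_n^\alpha\asymp\varepsilon_n$. The tail bounds extend trivially to $r<1$, so the
last term is $\lesssim\varepsilon_n$ in case (i), is $\lesssim1/n\le\varepsilon_n$ in
case (ii), and vanishes in case (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratesinf}]
Take $\tau=\log n$ and $q\lesssim(\log n)^{1/\gamma}$ in Theorem \ref{thm:oracleinf}.
Since $1/n\le h_n\lesssim1$, we get $s\lesssim\delta_n/h_n^d=h_n^{2\alpha}$ and
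$\|\Delta\|_\infty\lesssim h_n^\alpha$. Lemma \ref{lem:bias} gives the same bound for the
deterministic term.
\end{proof}

This completes the proofs for all bandwidths that satisfy \eqref{threshold}. Only the
supplement for fast-growing $\varphi$ remains. Its idea is that a small ball is an
intersection of large ones, so that kernels of one fixed bandwidth already resolve all
scales.

\begin{proof}[Proof of Proposition \ref{prop:general}]
Fix $h_0$ with $K(1/h_0)>0$, put $k:=K(\cdot/h_0)/K(0)$, and fix an integer $M$ with
$k(M)<k(1)$. Let $m:=n^3$ and $c:=(k(1)-k(M))/M$. By the pigeonhole principle, some
$\rho\in[1,M]$ satisfies $k(\rho)-k(\rho+1/m)\ge c/m$.

Given $x\in\R^d$ and $s\in[0,1]$, let $G\subset x+B_{\rho-s}$ be a $1/m$-net of this ball
with $|G|\lesssim m^d$. Let $S$ be the set of multiples of $m^{-2}$ in
$[0,k(\rho+1/m)]$. The function $\psi(u):=e^u-1-u$ satisfies $u^2/3\le\psi(u)\le u^2$ on
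$[-1,1]$. Define
\begin{align*}
W:=\sum_{y\in G}\sum_{\sigma\in S}\exp\bigl(-m^4\psi(g_{y,h_0}-\sigma)\bigr),
\qquad v_s:=e^{-mW}\in[0,1].
\end{align*}
Three applications of Assumption \ref{ass:semi} show that these functions lie in $\cC$,
with $\semi{\psi(g_{y,h_0}-\sigma)}\lesssim1$, $\semi{W}\lesssim m^{d+6}$ and
$\semi{v_s}\lesssim m^{d+7}$. For large $n$, the function $v_s$ approximates the
indicator of $x+B_s$ in the following sense.
\begin{itemize}
\item If $\|z-x\|\le s$, then $\|z-y\|\le\rho$ and $g_{y,h_0}(z)-\sigma\ge c/m$ for all
$y\in G$ and $\sigma\in S$. Hence $W(z)\lesssim m^{d+2}e^{-c^2m^2/3}$ and
$v_s(z)\ge1-1/m$.
\item If $\|z-x\|\ge s+2/m$, then the point $x-(\rho-s)(z-x)/\|z-x\|$ is at distance at
least $\rho+2/m$ from $z$. So some $y\in G$ has $\|z-y\|\ge\rho+1/m$, and then some
$\sigma\in S$ has $|g_{y,h_0}(z)-\sigma|\le m^{-2}$. Hence $W(z)\ge1/e$ and
$v_s(z)\le1/m$.
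\end{itemize}
Now let $F(s):=L(s_+/h)/L(0)$ for $s\in\R$. This function is nonincreasing, has Lipschitz
constant $\lesssim n$, and satisfies $F(0)=1$ and $F(1)=0$. For the convex combination
$v:=\sum_{j=0}^{m-1}\bigl(F(\frac jm)-F(\frac{j+1}m)\bigr)v_{j/m}$, telescoping gives
\begin{align*}
F\bigl(\|z-x\|+\tfrac1m\bigr)-\tfrac1m\le v(z)\le F\bigl(\|z-x\|-\tfrac2m\bigr)+\tfrac1m .
\end{align*}
Thus $\|v-F(\|x-\cdot\|)\|_\infty\lesssim n^{-2}$, which is at most $1/(4n)$ for large
$n$. Since $\|v\|_\cC\lesssim n^{3(d+7)}$, \eqref{lag} provides a $2n$-lag
$q\lesssim(\log n)^{1/\gamma}$ of $v$ that does not depend on $x$. As
$\frac1{2n}+\frac2{4n}=\frac1n$, it is an $n$-lag of
$F(\|x-\cdot\|)=L(\|x-\cdot\|/h)/L(0)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We derived the consistency and the convergence rates of the kernel density estimator for
geometrically $\cC$-mixing processes from one pointwise exponential moment. The $L_1$ and
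$L_\infty$ results arise by averaging it over a ball and over a grid. Dependence enters
only through the lag $q$, whose effect is to replace the sample size $n$ by $n/q$. In
particular, Theorems \ref{thm:oracle1} and \ref{thm:oracleinf} hold unchanged for any
other rate of mixing.

\end{document}
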